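# HOW LOW CAN LOCAL EDITING GO? EXACT LINEAR-DECODING FLOORS FOR VERTICAL FEDERATED UNLEARNING WITH DECOY RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a party leaves a vertical federation, the retained parties can edit their embeddings to hide its footprint. The Two Floors and Surcharge theorems of Anonymous (2027) give the least leakage of linear edits, but only when no utility is lost. We determine the local floor at every strictly feasible utility level, for the same squared loss, linear read-out and linear decoders, when the parties may also use *decoys*: fresh aligned records that the decoder never sees. A one-record minimax formula is exact over all nonlinear, privately randomized and batched local edits, for any distribution with finite second moments. With $m$ parties and footprint and label dimensions $p$ and $q$, at most $\sqrt{2mpq}$ decoys per release suffice, and this order is necessary in the worst case for linear edits. For linear edits the floor is a polynomial-size semidefinite program. For jointly Gaussian data no nonlinear edit goes lower. Without decoys, the program bounds the original block floor from below. It equals that floor on an explicit interval below exact utility, under a rank and a nondegeneracy condition. In general, without decoys and with an unbounded number of parties, it is NP-hard to distinguish a floor near zero from a floor near one.

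## 1 INTRODUCTION

Vertical federated learning joins embeddings that several institutions compute for the same individuals. Because these embeddings are correlated, the ones that remain after a withdrawal still predict the one that left. CLEAVE (Anonymous, 2027) addresses this with one linear adapter per retained party. Its Two Floors theorem gives the least leakage of a centralized edit, and its Surcharge theorem gives the least leakage of a block-diagonal edit.

Both closed forms require exact preservation of utility, whereas the protocol is run at utility level $0.85$. At relaxed levels that paper reports values found by search, which bound the floors only from above. Known exact trade-off curves concern a single encoder (Zhao et al., 2022; Sadeghi et al., 2022), and the closest multi-party results concern perfect utility (Wang et al., 2020); see Appendix A. This leaves a first question: ***I) What is the least leakage of local editing at a relaxed utility level, when the edits need not be linear?***

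The adapter problem is nonconvex, and CLEAVE solves a surrogate with no bound on its excess leakage. This leaves a second question: ***II) Can an optimal local edit be computed efficiently?***

Our answers use one resource beyond the original model. Each party may mix its embedding with its embeddings of a few other aligned records, which we call decoys. The third question concerns that resource: ***III) When are decoys unnecessary, and what is lost without them?***

All results use squared loss, population moments and a linear read-out. Decoders are linear unless stated otherwise. Our contributions are:

❶ ***The Local Floor.*** With decoys available, one minimax formula gives the infimum of leakage over all local protocols, at every strictly feasible utility level (Theorem 3). For jointly Gaussian data with nonsingular embedding covariance, linear decoy edits are optimal, and their guarantee holds against every measurable decoder.

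❷ ***Optimal Editing in Polynomial Time.*** For linear edits with decoys, the floor is attained and is the value of a semidefinite program (Theorem 4). The optimal edit leaks no more than the best block-diagonal adapter. The exact-utility closed forms of Anonymous (2027) are the endpoints of the centralized and local curves.

❸ ***The Role of Decoys.*** Under a rank and a nondegeneracy condition, the same program gives the original decoy-free floors exactly on an explicit interval, where they follow a square-root law (Theorem 5). Unless P = NP, no efficient formula covers all decoy-free instances, even to additive error $0.49$ (Theorem 6). For linear edits, our decoy count is optimal in the worst case up to a constant factor (Proposition 7).

## 2 PRELIMINARIES

**Vertical federation.** There are $m$ editing parties. A record is $(H,y,Z)$, where party $c$ holds the embedding $H_c\in\mathbb R^{d_c}$, the label is $y\in\mathbb R^q$, and the footprint is $Z\in\mathbb R^p$. All are centered and square integrable, and each $H_c$ is nonconstant. The energies $s_y=\mathbb E\|y\|^2$ and $s_Z=\mathbb E\|Z\|^2$ are positive. Put $d=\sum_c d_c$, $\Sigma=\mathbb E HH^\top$, $B=\mathbb E Hy^\top$ and $C=\mathbb E HZ^\top$. Statements about linear edits assume $\Sigma\succ0$.

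**Unlearning problem.** A centered release $M=(M_1,\dots,M_m)$ has utility and leakage

$$\mathcal U(M)=1-\frac{\min_\Theta\mathbb E\|y-\Theta^\top M\|^2}{s_y},\qquad \mathcal L(M)=1-\frac{\min_\Theta\mathbb E\|Z-\Theta^\top M\|^2}{s_Z}.\tag{1}$$

Write $\tau_0=\mathcal U(H)$ and $\rho=\mathcal L(H)$. The block floor $\varepsilon^{\rm B}(\tau)$ of Anonymous (2027) is the least $\mathcal L(AH)$ over block-diagonal matrices $A$ with $\mathcal U(AH)\ge\tau$. Merging all parties gives the centralized floor $\varepsilon^{\rm C}(\tau)$. The surcharge is $S=\varepsilon^{\rm B}-\varepsilon^{\rm C}$.

**Local protocols.** Take $n\ge1$ real records and $k\ge0$ decoy records, all independent and identically distributed. Each party also has a private random seed; the seeds are independent of each other and of the records. In a *local protocol*, $M_c$ is any centered square-integrable vector computed from party $c$'s $n+k$ embeddings and its seed. Utility and leakage are given by Eq. (1), averaged over the $n$ real records.

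**Threat model.** The decoder knows the distribution and the protocol, and sees only $M$. Decoys need no labels. They must be fresh for each release and must not appear in any exposed cache. The parties share no secret key and exchange no messages while editing.

**Observation 1**

*One decoy can remove almost all of a surcharge that is close to one.*

Let $X_1,X_2,N$ be independent standard Gaussians, and set

$$H=(X_1,\ X_2,\ X_1+X_2+\sigma N),\qquad y=X_1-X_2,\qquad Z=X_1+X_2.$$

A centralized editor releases $y$ and leaks nothing. A block-diagonal edit with utility above $1/2$ must keep $H_3$, or both $H_1$ and $H_2$, so it leaks at least $2/(2+\sigma^2)$.

With one decoy $H'$, release $M=(H_1+tH_1',\,-H_2+tH_2',\,-tH_3')$. The messages sum to $y-t\sigma N'$. The pair $(M_1+M_2,M_3)$ is independent of $(Z,M_1-M_2)$, and $M_1-M_2=Z+t(X_1'-X_2')$. Hence the leakage is $1/(1+t^2)$. At $t=\sigma^{-1/2}$, utility is at least $1-\sigma/2$ and leakage is at most $\sigma$.

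**Observation 2**

*A linear read-out is a sum of one term per party, and the decoder can reweight those terms.*

We show that a single reweighting, chosen before the protocol is known, gives the best possible lower bound.

## 3 METHODOLOGY

### 3.1 FRAMEWORK OVERVIEW

We treat erasure as a game in which the federation chooses the terms of a read-out and the decoder chooses their weights. Section 3.2 defines the game. Section 3.3 attains its value with decoys, and Section 3.4 compares that value with the decoy-free floors. Appendix B contains the formal statements and proofs.

### 3.2 THE REWEIGHTING GAME

**Motivation.** A lower bound for all protocols should not depend on how their messages are encoded. We therefore keep only each party's contribution to the prediction.

**Scores and attacks.** A *dictionary* $\mathcal F$ gives each party a nonzero linear space $\mathcal F_c$ of centered square-integrable functions of $H_c$. The dictionary $\rm lin$ contains the linear functions, and $\rm all$ contains every such function. A *score* is a tuple $P=(P_c)_c$ with $P_c\in\mathcal F_c^q$. An *attack* is a tuple $\Gamma=(\Gamma_c)_c$ with $\Gamma_c\in\mathbb R^{q\times p}$. For any tuple of vectors in $\mathbb R^q$, write $P_+=\sum_cP_c$ and $P_\Gamma=\sum_c\Gamma_c^\top P_c$. Define

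$$r_y(P)=\mathbb E\|y-P_+\|^2,\qquad r_Z(P,\Gamma)=\mathbb E\|Z-P_\Gamma\|^2,\qquad b=(1-\tau)s_y.\tag{2}$$

A score is *feasible* if $r_y(P)\le b$. A level $\tau\ge0$ is *strictly feasible* if some score has $r_y(P)<b$. For the linear dictionary this means $\tau<\tau_0$.

**The floor.** Set

$$\Phi^{\mathcal F}(\Gamma)=\sup_{P\text{ feasible}}r_Z(P,\Gamma),\qquad \varepsilon^{\mathcal F}(\tau)=1-\frac1{s_Z}\inf_\Gamma\Phi^{\mathcal F}(\Gamma).\tag{3}$$

This formula involves one record, and its outer problem is convex in $mpq$ variables. Theorem 3 shows that at every strictly feasible level, $\varepsilon^{\rm all}(\tau)$ is the infimum of leakage over all local protocols with utility at least $\tau$.

### 3.3 DECOY EDITING

**Motivation.** In Eq. (3) the attack moves first. The federation could enforce this order by choosing its score at random with a shared secret coin. Decoys produce the same second moments without that coin.

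**The edit.** An *$\mathcal F$-decoy edit* uses one real record, decoys $H^1,\dots,H^k$ and scores $P,Q^1,\dots,Q^k$. It releases

$$M_c=P_c(H_c)+\sum_{j=1}^kQ_c^j(H_c^j)\in\mathbb R^q.\tag{4}$$

**The linear case.** For matrices with $d$ rows, use the norm $|W|^2=\operatorname{Tr}(W^\top\Sigma W)$. Put $W_*=\Sigma^{-1}B$, $V_*=\Sigma^{-1}C$ and $\delta=s_y(\tau_0-\tau)$. Let $G_\Gamma W$ be the matrix with row blocks $W_c\Gamma_c$. For the score $P_c=W_c^\top H_c$, completing squares gives

$$r_y=s_y(1-\tau_0)+|W-W_*|^2,\qquad r_Z=s_Z(1-\rho)+|G_\Gamma W-V_*|^2.\tag{5}$$

Thus Eq. (3) becomes a robust least-squares problem:

$$\varepsilon^{\rm lin}(\tau)=\rho-\frac1{s_Z}\inf_\Gamma\ \max_{|W-W_*|^2\le\delta}|G_\Gamma W-V_*|^2.\tag{6}$$

**One semidefinite program.** Write a linear decoy edit as $M_c=\sum_{j=0}^k(W_c^j)^\top H_c^j$, with $H^0=H$ and $W^0=W$. Put $w=\operatorname{vec}W$ and $\Omega=\sum_{j=0}^k\operatorname{vec}(W^j)\operatorname{vec}(W^j)^\top$. The covariance of $M$ has blocks $\sum_j(W_c^j)^\top\Sigma_{cc'}W_{c'}^j$, so it is a linear function $K(\Omega)$. Its covariance with $Z$ is the matrix $J(W)$ with blocks $W_c^\top C_c$. For $\tau<\tau_0$, Theorem 4 shows that $s_Z\varepsilon^{\rm lin}(\tau)$ equals

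$$\begin{aligned}\min_{W,\Omega,T}\quad&\operatorname{Tr}T\\ \text{subject to}\quad&\begin{pmatrix}1&w^\top\\w&\Omega\end{pmatrix}\succeq0,\qquad\begin{pmatrix}K(\Omega)&J(W)\\J(W)^\top&T\end{pmatrix}\succeq0,\\&2\operatorname{Tr}(W^\top B)-\operatorname{Tr}\big((I_q\otimes\Sigma)\Omega\big)\ge\tau s_y.\end{aligned}\tag{7}$$

Factoring $\Omega-ww^\top$ gives the decoy coefficients. The inputs are the same second moments that CLEAVE uses.

### 3.4 FLOORS WITHOUT DECOYS

**Motivation.** A federation may have no spare records, so we also need to know what Eq. (7) says about the original model.

**Order of play.** The block floor is Eq. (6) with the two optimizations exchanged:

$$\varepsilon^{\rm B}(\tau)=\rho-\frac1{s_Z}\max_{|W-W_*|^2\le\delta}\ \min_\Gamma|G_\Gamma W-V_*|^2.\tag{8}$$

Hence $\varepsilon^{\rm lin}\le\varepsilon^{\rm B}$. At $\delta=0$, both formulas regress $Z$ on the terms $W_{*,c}^\top H_c$. This is the floor in the Surcharge theorem, and for $m=1$ it is the floor in the Two Floors theorem. Theorem 5 gives conditions under which equality persists for small $\delta>0$.

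**An interval for the surcharge.** Let $\varepsilon^{\rm cen}$ denote $\varepsilon^{\rm lin}$ with all parties merged. Any feasible block-diagonal and centralized candidates, with leakages $\tilde\varepsilon^{\rm B}$ and $\tilde\varepsilon^{\rm C}$, now give

$$\varepsilon^{\rm lin}(\tau)-\tilde\varepsilon^{\rm C}\le S(\tau)\le\tilde\varepsilon^{\rm B}-\varepsilon^{\rm cen}(\tau).$$

Anonymous (2027, Appendix E.8) notes that candidate values alone give no such interval.

**Cost.** A decoy edit transmits $q$ numbers per party and consumes at most $\sqrt{2mpq}$ decoys per release. Private additive noise is not a substitute: by Theorem 6, the decoy-free problem stays NP-hard when such noise is allowed.

## 4 CONCLUSION

For squared loss with linear read-outs and decoders, local editing with decoys has an exact floor at every strictly feasible utility level. For linear edits, that floor is computable in polynomial time and is never above the block-diagonal floor, which is NP-hard to approximate. Nonlinear read-outs, reused decoys and estimation of the moments from samples are not treated here.

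## A Related Work

**Centralized erasure.** Belrose et al. (2023) find the least-distorting linear edit with zero leakage. Zhao et al. (2022) derive the accuracy–invariance frontier for regression and give conditions for attaining it. Sadeghi et al. (2022) treat kernel encoders. These works have a single encoder, and we do not claim novelty for the one-encoder curve $\varepsilon^{\rm cen}$.

**Local erasure.** The closest work is Anonymous (2027), from which we take the functionals, the two floors and the surcharge. Wang et al. (2020) study local compression and independent noise in linear estimation. They characterize when perfect utility is compatible with arbitrarily strong privacy, optimize privacy at perfect utility, and otherwise use alternating optimization. Cohen & Wooldridge (2026) coordinate per-modality edits at zero leakage to preserve bilinear scores. None of these gives a floor over all local protocols at relaxed utility.

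**Masking.** Canceling masks underlie secure aggregation (Bonawitz et al., 2017) and correlated-noise privacy mechanisms (Pathegama et al., 2026). There the designer chooses the joint law of the masks. Here the only available correlation is that of the data. Hiding a record by mixing it with others appears in Huang et al. (2020). Carlini et al. (2021) attacked that scheme by exploiting the reuse of records, which our model excludes.

**Techniques.** Eq. (6) is a robust least-squares problem of the kind studied by El Ghaoui & Lebret (1997), and Eq. (7) uses the lifting of Shor (1987). Our contribution is that local edits realize the lifted problem exactly, together with a matching converse. That converse adapts the tensorization of maximal correlation (Witsenhausen, 1975). Its Gaussian step is a matrix-weighted version of the Hermite and Schur-product argument for nonlinear correlations (Guo & Zhang, 2019). Theorem 5 uses the trust-region analysis of Moré & Sorensen (1983). The hard instances are built on lift representations of gain graphs (Zaslavsky, 1991).

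## B Proofs of Theoretical Results

### B.1 Assumptions and Scope

The assumptions of Section 2 apply throughout. We use four standard results.

- **Convex alternative** (Fan et al., 1957). If finitely many real convex functions on $\mathbb R^N$ have pointwise maximum at least $t$ everywhere, then some convex combination of them is at least $t$ everywhere.
- **Rank reduction** (Barvinok, 1995; Pataki, 1998). If $L$ linear equations have a positive semidefinite solution, they have one of rank $r$ with $r(r+1)/2\le L$.
- **Danskin's theorem** (Danskin, 1967). Let $f(x,u)$ and $\nabla_xf$ be continuous, with $u$ in a compact set. If $f(x_0,\cdot)$ has a unique maximizer $u_0$, then $\max_uf(\cdot,u)$ has gradient $\nabla_xf(x_0,u_0)$ at $x_0$.
- **Ellipsoid method** (Grötschel et al., 1988). Suppose the feasible set of a rational semidefinite program contains a given rational ball and lies in another. Then a rational feasible point within $\eta$ of the optimum can be found in time polynomial in $\log(1/\eta)$ and the bit size of the program and the balls.

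### B.2 Proof of Lemma 1 (Universal Attack)

**Lemma 1** (Universal attack)**.** *Let $\tau$ be strictly feasible for $\mathcal F$, and suppose $\Phi^{\mathcal F}(\Gamma)<\infty$. Then there is a least $\lambda\in[0,\infty)$ such that*

$$\mathbb E\|X_\Gamma\|^2\le\lambda\,\mathbb E\|X_+\|^2\tag{9}$$

*for every score $X$.*

*For records $i=1,\dots,n$, let $R_c^i=P_c^i(H_c^i)+N_c^i$, where $P^i$ is a score. Suppose each $N_c^i$ is centered, square integrable and uncorrelated with $y^i$, $Z^i$ and every $P_{c'}^i(H_{c'}^i)$. Suppose also that each tuple $N^i$ satisfies Eq. (9). Then*

$$\frac1n\sum_i\mathbb E\|y^i-R_+^i\|^2\le b\quad\Longrightarrow\quad\frac1n\sum_i\mathbb E\|Z^i-R_\Gamma^i\|^2\le\Phi^{\mathcal F}(\Gamma).$$

*Proof.* Write $\Phi=\Phi^{\mathcal F}(\Gamma)$. Take a score $P$ with $a=b-r_y(P)>0$, and any score $X$. If $X_+=0$, then $P+tX$ is feasible for every $t$, and $\Phi<\infty$ forces $X_\Gamma=0$.

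Otherwise, normalize so that $\mathbb E\|X_+\|^2=1$. The equation $r_y(P+tX)=b$ is a monic quadratic in $t$ whose roots have product $-a$. The mean-zero distribution on these two roots has second moment $a$. Averaging $r_Z(P+tX,\Gamma)\le\Phi$ under it gives

$$r_Z(P,\Gamma)+a\,\mathbb E\|X_\Gamma\|^2\le\Phi.$$

Taking the supremum over normalized $X$ shows that $\lambda$ is finite and that

$$r_Z(P,\Gamma)+\lambda\big(b-r_y(P)\big)\le\Phi.\tag{10}$$

Eq. (10) also holds when $r_y(P)=b$, by the definition of $\Phi$.

Now put $b_i=\mathbb E\|y^i-R_+^i\|^2=r_y(P^i)+\mathbb E\|N_+^i\|^2$. The hypotheses give

$$\mathbb E\|Z^i-R_\Gamma^i\|^2=r_Z(P^i,\Gamma)+\mathbb E\|N_\Gamma^i\|^2\le r_Z(P^i,\Gamma)+\lambda\big(b_i-r_y(P^i)\big).$$

By Eq. (9), the quadratic function $P\mapsto r_Z(P,\Gamma)-\lambda r_y(P)$ is concave. The average of the right side is therefore at most the left side of Eq. (10) at $\bar P=\frac1n\sum_iP^i$. This score is feasible, since convexity gives $r_y(\bar P)\le\frac1n\sum_ib_i\le b$. Eq. (10) finishes the proof. □

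### B.3 Proof of Lemma 2 (Decoy Simulation)

**Lemma 2** (Decoy simulation)**.** *Let $\tau$ be strictly feasible for $\mathcal F$, and let $t<\inf_\Gamma\Phi^{\mathcal F}(\Gamma)$. Some $\mathcal F$-decoy edit with $k\le\sqrt{2mpq}$ satisfies $\mathbb E\|y-M_+\|^2\le b$ and $\mathcal L(M)\le1-t/s_Z$.*

*Proof.* **Finitely many scores.** For feasible $P$, let $\mathcal G_P=\{\Gamma:r_Z(P,\Gamma)\le t\}$. These sets are closed, and their intersection is empty by the choice of $t$.

Finitely many of them already have bounded intersection. To see this, take $P^\circ$ with $r_y(P^\circ)<b$ and unit-variance functions $f_c\in\mathcal F_c$. For $i\le q$, let $X^{c,i}$ be the score equal to $f_ce_i$ at party $c$ and zero elsewhere. For small $\eta>0$, all the scores $P^\circ\pm\eta X^{c,i}$ are feasible, and

$$r_Z(P^\circ+\eta X^{c,i},\Gamma)+r_Z(P^\circ-\eta X^{c,i},\Gamma)\ge2\eta^2\|\Gamma_c^\top e_i\|^2.$$

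This bounds every row of every $\Gamma_c$ on the corresponding intersection.

By compactness, there are feasible scores $P^1,\dots,P^k$ with $\max_jr_Z(P^j,\Gamma)>t$ for every $\Gamma$. The convex alternative gives a probability vector $\alpha$ with $\sum_j\alpha_jr_Z(P^j,\Gamma)\ge t$ for every $\Gamma$.

**Simulating the mixture.** In Eq. (4), take $P=\sum_j\alpha_jP^j$ and $Q^j=\sqrt{\alpha_j}(P^j-P)$. The decoy terms are centered and independent of each other and of the real record. The bias–variance identity then gives

$$\begin{aligned}\mathbb E\|y-M_+\|^2&=r_y(P)+\sum_j\alpha_j\mathbb E\|(P^j-P)_+\|^2=\sum_j\alpha_jr_y(P^j)\le b,\\ \mathbb E\|Z-M_\Gamma\|^2&=r_Z(P,\Gamma)+\sum_j\alpha_j\mathbb E\|(P^j-P)_\Gamma\|^2=\sum_j\alpha_jr_Z(P^j,\Gamma)\ge t.\end{aligned}$$

Every linear decoder of $M$ has the form $M_\Gamma$, so $\mathcal L(M)\le1-t/s_Z$.

**Reducing the number of decoys.** Fix a basis for the span of $P,Q^1,\dots,Q^k$, and let $w,u_1,\dots,u_k$ be their coordinate vectors. Set

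$$Y=\begin{pmatrix}1&w^\top\\w&ww^\top+\sum_ju_ju_j^\top\end{pmatrix}.$$

Conversely, any $Y\succeq0$ with $Y_{00}=1$ and rank $r$ describes an edit with $r-1$ decoys, obtained by factoring its Schur complement. The label risk $\mathbb E\|y-M_+\|^2$ is linear in $Y$. For fixed $\Gamma$, so are the attack risk $\mathbb E\|Z-M_\Gamma\|^2$ and its gradient in $\Gamma$.

Let $\Gamma^\circ$ be an optimal attack on the edit just constructed. Require $Y_{00}=1$, the same label risk, the same attack risk at $\Gamma^\circ$, and zero gradient at $\Gamma^\circ$. These are $mpq+3$ linear equations. The attack risk is convex in $\Gamma$, so $\Gamma^\circ$ remains optimal for every positive semidefinite solution, and the leakage is unchanged.

Rank reduction gives a solution with $(k+1)(k+2)\le2mpq+6$. If $k\ge2$, this implies $k^2\le2mpq$. If $k\le1$, that inequality is immediate. □

### B.4 Proof of Theorem 3 (Local Floor)

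**Theorem 3** (Local floor)**.**

*(a) Let $\tau$ be strictly feasible for a dictionary $\mathcal F$. The infimum of leakage over $\mathcal F$-decoy edits with utility at least $\tau$ is $\varepsilon^{\mathcal F}(\tau)$. Restricting to $k\le\sqrt{2mpq}$ decoys does not change it.*

*(b) Let $\tau$ be strictly feasible for the dictionary $\rm all$. The infimum of leakage over all local protocols with utility at least $\tau$ is $\varepsilon^{\rm all}(\tau)$.*

*(c) If $(H,y,Z)$ is jointly Gaussian, $\Sigma\succ0$ and $0\le\tau<\tau_0$, then $\varepsilon^{\rm all}(\tau)=\varepsilon^{\rm lin}(\tau)$. In this case no measurable decoder of a linear decoy edit has smaller risk than the best linear decoder.*

*Proof.* Lemma 2 gives the upper bounds in (a) and (b). For the lower bounds, fix $\Gamma$ with $\Phi^{\mathcal F}(\Gamma)<\infty$, and take $\lambda$ from Lemma 1. Write the optimal read-out for record $i$ as $\sum_cR_c^i$, where $R_c^i=\Theta_{c,i}^\top M_c$. Then $R_\Gamma^i$ is a linear decoder of $M$. If the hypotheses of Lemma 1 hold, utility at least $\tau$ implies leakage at least $1-\Phi^{\mathcal F}(\Gamma)/s_Z$. Optimizing over $\Gamma$ then gives the claim, so it remains to check those hypotheses.

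**(a)** For a decoy edit, $R$ is a score evaluated on the real record plus a sum $N$ of scores evaluated on independent decoys. Each summand of $N$ satisfies Eq. (9), and the cross terms vanish. Also $N$ is centered and independent of the real record.

**(b)** Put $P_c^i=\mathbb E[R_c^i\mid H^i,y^i,Z^i]$. The other records and the seeds are independent of record $i$, so $P_c^i$ is a function of $H_c^i$ alone. The remainder $N_c^i=R_c^i-P_c^i$ is uncorrelated with every square-integrable function of record $i$. We verify Eq. (9) for $N=N^i$.

Let $\xi^1,\dots,\xi^{n+k}$ be the embedding vectors of all the records, and let $\xi^{n+k+1}$ be the tuple of seeds. Define

$$D_c^j=\mathbb E[N_c\mid\xi^1,\dots,\xi^j]-\mathbb E[N_c\mid\xi^1,\dots,\xi^{j-1}].$$

The $\xi^j$ are independent, and $N_c$ depends only on their $c$-th components. Given the past, $D_c^j$ is therefore almost surely a centered square-integrable function of $\xi_c^j$. For $j\le n+k$, the tuple $D^j$ is thus conditionally a score, and it satisfies Eq. (9).

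For the last index, the $D_c^j$ are conditionally independent across $c$. Applying Eq. (9) to scores supported on one party gives $\|\Gamma_c\|_{\rm op}^2\le\lambda$. Hence

$$\mathbb E\|D_\Gamma^j\|^2=\sum_c\mathbb E\|\Gamma_c^\top D_c^j\|^2\le\lambda\sum_c\mathbb E\|D_c^j\|^2=\lambda\,\mathbb E\|D_+^j\|^2.$$

Since $N=\sum_jD^j$ and martingale differences are orthogonal, summing over $j$ gives Eq. (9) for $N$.

**(c)** We show that $\Phi^{\rm all}(\Gamma)\le\Phi^{\rm lin}(\Gamma)$ for every $\Gamma$; the reverse inequality holds by inclusion. By Eq. (5), $\Phi^{\rm lin}(\Gamma)$ is finite. Let $\lambda$ be the constant of Lemma 1 for the *linear* dictionary. After an invertible change of coordinates within each party, assume $\Sigma_{cc}=I$.

Put $L_{cc'}=\lambda I_q-\Gamma_c\Gamma_{c'}^\top$. Every tuple $N$ satisfies

$$\lambda\,\mathbb E\|N_+\|^2-\mathbb E\|N_\Gamma\|^2=\sum_{c,c'}\mathbb E\big[N_c^\top L_{cc'}N_{c'}\big].\tag{11}$$

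For linear scores, Eq. (9) therefore says that the block matrix $[L_{cc'}\otimes\Sigma_{cc'}]_{c,c'}$ is positive semidefinite. Blockwise Kronecker products of positive semidefinite block matrices are positive semidefinite, because

$$(U_c^\top U_{c'})\otimes(V_c^\top V_{c'})=(U_c\otimes V_c)^\top(U_{c'}\otimes V_{c'}).$$

Taking this product repeatedly with $\Sigma$ gives

$$\big[L_{cc'}\otimes\Sigma_{cc'}^{\otimes\ell}\big]_{c,c'}\succeq0\qquad\text{for every }\ell\ge1.\tag{12}$$

Let $R$ be a feasible score in the dictionary $\rm all$. Write $R_c=W_c^\top H_c+N_c$, where $N_c$ collects the Hermite components of degree at least two. Since $\mathbb E[(H,y,Z)\mid H_c]$ is linear in $H_c$, the remainder $N_c$ is uncorrelated with $(H,y,Z)$.

We use the covariance formula for Hermite polynomials of jointly Gaussian vectors (Janson, 1997, Chapter 3). Components of different degrees are uncorrelated, also across parties. Two components of degree $\ell$, in $H_c$ and $H_{c'}$, with normalized symmetric coefficient tensors $F$ and $F'$, have covariance $F^\top\Sigma_{cc'}^{\otimes\ell}F'$.

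Eq. (11) is consequently a sum over $\ell\ge2$ of quadratic forms in the matrices of Eq. (12), so it is nonnegative. Lemma 1, with $n=1$ and the linear dictionary, now gives $r_Z(R,\Gamma)\le\Phi^{\rm lin}(\Gamma)$.

Finally, a linear decoy edit is jointly Gaussian with $Z$, so $\mathbb E[Z\mid M]$ is linear in $M$. □

### B.5 Proof of Theorem 4 (Computation and Locality)

**Theorem 4** (Computation and locality)**.** *Let $\Sigma\succ0$ and $0\le\tau<\tau_0$.*

*(a) The program in Eq. (7) has value $s_Z\varepsilon^{\rm lin}(\tau)$, and a linear decoy edit with at most $\sqrt{2mpq}$ decoys attains this floor. For rational inputs, a feasible point within $\eta$ of the optimum can be found in time polynomial in the input size and $\log(1/\eta)$.*

*(b) Locality costs nothing, meaning $\varepsilon^{\rm lin}(\tau)=\varepsilon^{\rm cen}(\tau)$, if and only if Eq. (6) has an optimal attack with $\Gamma_1=\dots=\Gamma_m$.*

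*Proof.* **(a)** The first constraint says that $\Omega\succeq ww^\top$, which holds exactly when $(W,\Omega)$ comes from a linear decoy edit. The last constraint says that $\mathbb E\|y-M_+\|^2\le b$. Since $K$ and $J$ are blocks of a covariance matrix, $\operatorname{col}J\subseteq\operatorname{col}K$. The middle constraint is then equivalent to $T\succeq J^\top K^+J$, and the least possible trace is $s_Z\mathcal L(M)$. Lemma 2 and Theorem 3(a) identify the infimum.

Add the constraint $\operatorname{Tr}T\le s_Z+1$, which does not change the value. Put $x^2=\operatorname{Tr}((I_q\otimes\Sigma)\Omega)\ge|W|^2$. The utility constraint gives $x^2\le2|W|\,|W_*|\le2x\sqrt{s_y}$. The feasible set is therefore compact, and the minimum is attained. The last step of Lemma 2 reduces the number of decoys.

A rational strictly feasible point is

$$W=W_*,\qquad\Omega=ww^\top+\frac{\delta}{2q\operatorname{Tr}\Sigma}I,\qquad T=C^\top\Sigma^{-1}C+\frac1{2p}I.$$

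Indeed, without the two added multiples of $I$, the middle matrix is the covariance of $((W_{*,c}^\top H_c)_c,\,V_*^\top H)$. The added terms make it positive definite, because $K(I)=\operatorname{blkdiag}(\operatorname{Tr}(\Sigma_{cc})I_q)$. The utility constraint has slack $\delta/2$.

The logarithm of the least eigenvalue of a rational positive definite matrix is polynomially bounded in its bit size. This supplies inner and outer balls of polynomial bit size, so the ellipsoid method applies.

**(b)** Merging the parties leaves the ball in Eq. (6) unchanged and replaces $G_\Gamma W$ by $W\Gamma_1$. This is the restriction to attacks with equal blocks. The function $\Phi^{\rm lin}$ is continuous, and the first step of Lemma 2 shows that its sublevel sets are bounded. Both the restricted and the unrestricted minima are thus attained, which gives the equivalence. □

### B.6 Proof of Theorem 5 (Floors without Decoys)

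Adjoints and operator norms in this section refer to the norm $|\cdot|$. Put $E_\Gamma=G_\Gamma W_*-V_*$, and let $\Gamma^0$ minimize $|E_\Gamma|$. If every block $W_{*,c}$ has column rank $q$, then $\Gamma^0$ is unique and the following constants are finite:

$$g=|G_{\Gamma^0}^*E_{\Gamma^0}|,\qquad\kappa=\max_{\Gamma\ne0}\frac{\|G_\Gamma\|}{|G_\Gamma W_*|},\qquad\mu=\kappa^2s_Z\rho.$$

**Theorem 5** (Floors without decoys)**.** *Let $\Sigma\succ0$.*

*(a) Eq. (8) holds for $0\le\tau\le\tau_0$. For $\tau<\tau_0$ we have $\varepsilon^{\rm lin}(\tau)\le\varepsilon^{\rm B}(\tau)$, and $\varepsilon^{\rm lin}(\tau)\to\varepsilon^{\rm B}(\tau_0)$ as $\tau\uparrow\tau_0$.*

*(b) Suppose every $W_{*,c}$ has column rank $q$. If $0\le\tau<\tau_0$ and $14\mu\sqrt\delta<g$, then*

$$\varepsilon^{\rm B}(\tau)=\varepsilon^{\rm lin}(\tau),\qquad\left|\varepsilon^{\rm B}(\tau)-\varepsilon^{\rm B}(\tau_0)+\frac{2g\sqrt\delta}{s_Z}\right|\le\frac{4\mu\delta}{s_Z}.$$

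*With all parties merged, the same statements hold for $\varepsilon^{\rm C}$.*

*Proof.* **(a)** Let $A$ be block diagonal with utility at least $\tau$. Its best read-out is $W^\top H$, where $W_c=A_c^\top\Theta_c$, and Eq. (5) gives $|W-W_*|^2\le\delta$. The release $(W_c^\top H_c)_c$ is a linear function of $AH$, so it leaks no more than $AH$.

Conversely, given $W$ in this ball, let $A_c$ project onto $\operatorname{col}W_c$. Then $AH$ spans the same linear functions as $(W_c^\top H_c)_c$, and it has utility at least $\tau$. Eq. (5) now gives Eq. (8). The maximum exists by upper semicontinuity.

The inequality between the floors is the max–min inequality. For the limit, the min–max value in Eq. (6) lies between $|E_{\Gamma^0}|^2$ and $(|E_{\Gamma^0}|+\sqrt\delta\,\|G_{\Gamma^0}\|)^2$.

**(b)** Put $s=\sqrt\delta$, $v=|V_*|$ and $e=|E_{\Gamma^0}|$, so that $\sqrt\mu=\kappa v$. Let $\phi(\Gamma)=\max_{|\Delta|\le s}|E_\Gamma+G_\Gamma\Delta|^2$. Expanding the square gives

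$$|E_\Gamma|^2+2s|G_\Gamma^*E_\Gamma|\le\phi(\Gamma)\le|E_\Gamma|^2+2s|G_\Gamma^*E_\Gamma|+s^2\|G_\Gamma\|^2.\tag{13}$$

Let $\Gamma^\circ$ minimize $\phi$. Abbreviate $G=G_{\Gamma^\circ}$, $E=E_{\Gamma^\circ}$, $G_0=G_{\Gamma^0}$ and $E_0=E_{\Gamma^0}$. Set $x=|E-E_0|$ and $h=G^*E$.

Least-squares orthogonality gives $e^2+x^2=|E|^2\le\phi(\Gamma^\circ)\le\phi(0)=v^2$, and also $|G_0W_*|\le v$. Hence

$$\|G_0\|\le\sqrt\mu,\qquad\|G-G_0\|\le\kappa x,\qquad\|G\|\le2\sqrt\mu.$$

It follows that $|h-G_0^*E_0|\le\kappa xv+\sqrt\mu\,x=2\sqrt\mu\,x$. Applying Eq. (13) at $\Gamma^\circ$ and at $\Gamma^0$ yields

$$e^2+2sg+x^2-4\sqrt\mu\,sx\le\phi(\Gamma^\circ)\le e^2+2sg+\mu s^2.\tag{14}$$

Since $x^2-4\sqrt\mu\,sx\ge-4\mu s^2$, this proves the claimed estimate with $\varepsilon^{\rm lin}(\tau)$ in place of $\varepsilon^{\rm B}(\tau)$. It remains to prove that these two floors are equal.

Eq. (14) also gives $x\le(2+\sqrt5)\sqrt\mu\,s\le5\sqrt\mu\,s$. By the hypothesis on $\delta$,

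$$|h|\ge g-10\mu s>4\mu s\ge s\|G\|^2.$$

For $\nu>\|G\|^2$, the quantity $|(\nu I-G^*G)^{-1}h|$ is continuous, tends to zero as $\nu\to\infty$, and is at least $|h|/\nu$. It therefore equals $s$ at some such $\nu$. Put $\Delta^\circ=(\nu I-G^*G)^{-1}h$.

The function $|E+G\Delta|^2+\nu(s^2-|\Delta|^2)$ is strictly concave and is maximized at $\Delta^\circ$. On the ball it dominates $|E+G\Delta|^2$, with equality at $\Delta^\circ$. So $\Delta^\circ$ is the unique maximizer in the definition of $\phi(\Gamma^\circ)$.

By Danskin's theorem, the convex function $\Gamma\mapsto|G_\Gamma(W_*+\Delta^\circ)-V_*|^2$ has zero gradient at $\Gamma^\circ$. Its minimum is thus $\phi(\Gamma^\circ)$, and the max–min in Eq. (8) equals the min–max in Eq. (6). □

**Genericity.** Suppose $d_c\ge q$ for every party and $d_c>q$ for at least one. Then the rank condition and $g>0$ hold for almost every $(\Sigma,B,C)$, so the interval in (b) is nonempty. Indeed, the relevant minors and $g^2$ are rational functions, and it suffices to find one point where they are nonzero. Take $\Sigma=I$, and let each $W_{*,c}$ consist of the first $q$ columns of the identity. Let $V_*$ vanish except for the column $e_1+e_{q+1}$ in one block with $d_c>q$. Then $g=1$.

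### B.7 Proof of Theorem 6 (Hardness without Decoys)

For scalar blocks, a *noisy edit* releases $M_c=H_c+n_c$. The noises are centered and independent of each other and of the record. Their variances $\nu_c\in[0,\infty]$ are arbitrary, and $\nu_c=\infty$ means that party $c$ is silent. Block-diagonal edits correspond to $\nu_c\in\{0,\infty\}$.

**Theorem 6** (Hardness without decoys)**.** *Fix an integer $N\ge3$ and put $\eta=1/N$. The input is the rational covariance of a Gaussian record with any number of scalar blocks, $p=q=1$, $\Sigma\succ0$ and $\tau_0\ge1-\eta$. It is NP-hard to distinguish the following cases:*

*(i) some block-diagonal edit has $\mathcal U\ge1-\eta$ and $\mathcal L\le\eta$;*

*(ii) every noisy edit has $\mathcal U\le\eta$ or $\mathcal L\ge1-\eta$.*

*Consequently, for every fixed $\tau\in(0,1)$, it is NP-hard to approximate $\varepsilon^{\rm B}(\tau)$ within any additive constant below $1/2$.*

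*Proof.* We reduce from directed Hamiltonian path with given endpoints $s\ne t$ (Garey & Johnson, 1979). Take a simple digraph on $n\ge2$ vertices. We may assume that $t$ is reachable from $s$.

**Construction.** Add a loop at $s$, and give every arc so far the gain $\gamma_a=1$. Then add a special arc $0$ from $s$ to $t$ with gain $\gamma_0=n-1$. There are at most $n^2$ arcs. Put

$$\sigma=\frac1{nN},\qquad\beta=2n^2N,\qquad\Lambda=\beta n^2N.$$

Let $y,Z,(\xi_v)_v,(\zeta_a)_a$ be independent standard Gaussians. Each arc $a=(u,v)$ is a party holding

$$H_a=\Lambda(\xi_v-\xi_u)+\beta\gamma_aZ+\mathbf 1_{\{a=0\}}\,y+\sigma\zeta_a.$$

The terms $\sigma\zeta_a$ make $\Sigma$ positive definite. For a simple directed $s$–$t$ path of length $\ell$ in the original graph, consider

$$H_0-\sum_{a\in\text{path}}H_a-(n-1-\ell)H_{\rm loop}.\tag{15}$$

This equals $y$ plus an error of variance at most $n^2\sigma^2\le\eta$. Hence $\tau_0\ge1-\eta$.

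We use the following fact twice. If $X-Q$ is uncorrelated with every message, then $X$ and $Q$ have the same projection onto the span of the messages. The explained variance of $X$ is then at most $\mathbb EQ^2$.

**A Hamiltonian path exists.** Keep its arcs and arc $0$. Eq. (15) with $\ell=n-1$ gives $\mathcal U\ge1-\eta$. Let $\pi_v\in\{0,\dots,n-1\}$ be the position of $v$ on the path, and put $Q=(\beta/\Lambda)\sum_v\pi_v\xi_v$. Every kept arc satisfies $\pi_v-\pi_u=\gamma_a$, so $Z-Q$ is uncorrelated with its message. Thus $\mathcal L\le n^3\beta^2/\Lambda^2\le\eta$.

**No Hamiltonian path exists.** Fix a noisy edit, and call an arc *clear* if $\nu_a\le\beta$. Consider simple cycles of clear arcs, ignoring orientation and allowing lengths one and two. The gain of a cycle is the sum of its arc gains, signed by the direction of traversal.

Suppose some clear cycle has gain $\gamma\ne0$. The signed sum of its messages is $\beta\gamma Z$ plus an error of variance at most

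$$1+n(\sigma^2+\beta)\le2+2n^3N\le\beta^2\eta.$$

Since $|\gamma|\ge1$, dividing this sum by $\beta\gamma$ shows that $\mathcal L\ge1-\eta$.

Suppose instead that every clear cycle has gain zero. Then arc $0$ lies on no clear cycle. Otherwise the rest of that cycle would be a simple $s$–$t$ path of signed gain $n-1$, which is a directed Hamiltonian path.

If arc $0$ is clear, let $V'$ be the component of $t$ in the clear graph with arc $0$ removed; then $s\notin V'$. If arc $0$ is not clear, let $V'=\emptyset$. For $a=(u,v)$, put

$$\chi_a=\mathbf 1_{\{a=0\}}-\mathbf 1_{V'}(v)+\mathbf 1_{V'}(u).$$

Then $\chi_a=0$ on clear arcs, and $|\chi_a|\le1$ on all arcs. Define

$$Q=\frac1\Lambda\sum_{v\in V'}\xi_v+\sum_{a:\ \beta<\nu_a<\infty}\frac{\chi_a}{\nu_a}\,n_a.$$

Every released message satisfies $\operatorname{Cov}(Q,M_a)=\mathbf 1_{\{a=0\}}=\operatorname{Cov}(y,M_a)$. Therefore $\mathcal U\le n/\Lambda^2+n^2/\beta\le\eta$.

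For the last assertion, choose $N$ large enough that $\eta<\tau\le1-\eta$. The two cases then give $\varepsilon^{\rm B}(\tau)\le\eta$ and $\varepsilon^{\rm B}(\tau)\ge1-\eta$, and $\eta$ can be taken arbitrarily small. □

### B.8 Proof of Proposition 7 (Number of Decoys)

**Proposition 7** (Number of decoys)**.** *Let $m\ge2$, $p=(m-1)q\ge2$ and $0<\sigma<1/(2p)$. There is a Gaussian record with $\Sigma\succ0$ such that, at $\tau=1-1/(2mq)$:*

*(i) $\varepsilon^{\rm C}(\tau)=0$ and $\varepsilon^{\rm lin}(\tau)\le2p\sigma^2$;*

*(ii) every linear decoy edit with $k$ decoys and utility at least $\tau$ has leakage at least $1-(k+3/2)/p$.*

*In particular, a linear decoy edit needs at least $p-1\ge\sqrt{mpq/2}-1$ decoys to attain the floor.*

*Proof.* Let $F=(F_c)_c\in\mathbb R^{mq}$, $X$ and $N_1,\dots,N_m$ have independent standard Gaussian coordinates. Set $H_c=(F_c,\,X+\sigma N_c)$ and $y=F_+/\sqrt m$. Let $z^1,\dots,z^p$ be an orthonormal basis of $\mathcal Z=\{z\in\mathbb R^{mq}:z_+=0\}$, and put $Z=(\langle z^j,F\rangle)_{j\le p}$. Then $s_y=q$, $s_Z=p$ and $b=1/(2m)$.

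**(i)** Since $y$ and $Z$ are independent, releasing $y$ shows that $\varepsilon^{\rm C}(\tau)=0$. For the local bound, put $t^2=1/(2p\sigma^2)$ and release

$$\sqrt m\,M_c=F_c+t\sum_{j=1}^pz_c^j\,(X^j+\sigma N_c^j).$$

The $X^j$ cancel in the sum, so $\mathbb E\|y-M_+\|^2=t^2\sigma^2p/m=b$. Given all the $N_c^j$, the release is equivalent to $y$ together with $Z+t(X^1,\dots,X^p)$. Its leakage is therefore at most $1/(1+t^2)\le2p\sigma^2$.

**(ii)** Replace each message by its term in the optimal read-out. This does not increase leakage, and it gives $\mathbb E\|y-M_+\|^2\le b$. Write

$$\sqrt m\,M=F+\sum_{j=0}^ka^jX^j+D,$$

where $X^0=X$, each $a^j\in\mathbb R^{mq}$ is deterministic, and $D_c$ is linear in the copies of $F_c$ and $N_c$. The $D_c$ are centered and independent of each other and of the $X^j$. Hence

$$\mathbb E\|D\|^2=\mathbb E\|D_+\|^2\le m\,\mathbb E\|y-M_+\|^2\le\tfrac12.$$

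Let $\Pi$ project onto the vectors of $\mathcal Z$ orthogonal to $a^0,\dots,a^k$. Its rank is at least $p-k-1$. Identify $Z$ with the projection $\Pi_{\mathcal Z}F$, and decode it by $\sqrt m\,\Pi M=\Pi F+\Pi D$. The error $(\Pi_{\mathcal Z}-\Pi)F-\Pi D$ has its two terms in orthogonal subspaces, so its energy is at most $k+1+\tfrac12$. This proves (ii).

If $k\le p-2$, the leakage is at least $1/(2p)>2p\sigma^2$, so the floor is not attained. Finally, $mq\le2p$ gives $p\ge\sqrt{mpq/2}$. □
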